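# Sequential Probability Assignment with a Limited Number of Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian mixture of $N$ experts has regret at most $D=\ln N$ under the logarithmic loss, but it changes its predictor after every observation. We determine the regret when the predictor may be changed only $S$ times in expectation, over $T$ rounds chosen by an oblivious adversary. For a fixed alphabet and $S\le\min\{T,N/64\}$, the minimax regret is, up to constant factors,
$$
\frac{D\ln(T/D)}{\ln(2+S/D)}+T\exp\!\Big(-\Theta\big((S/D)^{1/3}\big)\Big).
$$
Thus $\Theta(D\ln^3(T/D))$ updates are necessary and sufficient to come within a logarithmic factor of the Bayesian guarantee, while matching it within a constant factor takes polynomially many. Under the squared loss the first term is replaced by $D$, for every $N$.

## 1 Introduction

Sequential probability assignment is the basic problem behind universal compression and next-symbol prediction (Merhav and Feder, 1998; Cesa-Bianchi and Lugosi, 2006). Its classical solution reweights the experts in every round. In many systems, however, each new predictor has to be validated or shipped to other machines, so collecting data is much cheaper than deploying a model. This raises the question of how many deployments are needed to predict an arbitrary sequence well.

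We study a learner that competes with $N$ experts over $T$ rounds and may replace its model $S$ times. Updating at evenly spaced times gives regret $O((T/S)\ln N)$. The randomized methods developed for limited switching also have bounds that decay polynomially in $S$. To our knowledge, the optimal trade-off under the logarithmic loss was unknown.

There are two difficulties. First, on adversarial data the posterior need not settle, so a learner that updates whenever the posterior moves may update very often. Different experts also disagree with the learner at different times, and no single schedule suits them all. Second, the loss is unbounded. A stale model pays in every round for the probability it reserves for refuted experts, and it pays heavily for a surprise if it reserves too little.

We handle the first difficulty by putting a price on updates and studying a best response to a known distribution over sequences. A best response cannot be improved by shifting its forecasts toward or away from an expert for a while. We give each expert its own clock, which advances when that expert disagrees with the learner. On this clock, the absence of profitable shifts yields an exponential tail bound for the expert's advantage. A union bound and the minimax theorem then give a learner for individual sequences.

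We handle the second difficulty by using nonlinear tilts of the forecast, which control how often large surprises occur. This produces the factor $\ln(T/D)/\ln(2+S/D)$, which is absent under the squared loss. Two constructions show that both terms of the resulting bound are necessary. All guarantees are in expectation against an oblivious adversary. The learner is obtained by solving finite games, and we make no claim about its running time.

## 2 Related Works

Without a limit on updates, regret $O(\ln N)$ is attainable for both losses considered here (Vovk, 1990). For arbitrary bounded losses, learning with few switches between experts is well understood (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018). The regret in that setting is at least of order $\sqrt T$. Updating on a fixed grid of times goes back at least to Merhav et al. (2002), and Qiao and Wu (2026) study batches that are imposed on the learner.

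The closest line of work is lazy online convex optimization (Anava et al., 2015; Chen et al., 2020; Sherman and Koren, 2021; Agarwal et al., 2023). For strongly convex losses in dimension $d$ and an oblivious adversary, Sherman and Koren obtain regret $\tilde O(d^2T/S^2)$, so polylogarithmic regret costs about $d\sqrt T$ switches. They prove an $\Omega(T/S^2)$ lower bound only for a restricted family of algorithms. Their learner faces general convex functions and must stay in a prescribed set. Ours faces a fixed loss and may use any model, as is usual in probability assignment.

Several ingredients have precedents. The passage to a known distribution follows Abernethy et al. (2009). Bounding a sum through its conditional expectations at dyadic scales is the method of Peligrad and Utev (2005) and Peligrad et al. (2007), and it also underlies the stochastic sewing lemma (Lê, 2020). Extracting a Hellinger term from the square root of a likelihood ratio is standard (Barron and Cover, 1991). Kanade et al. (2012) pay for stale predictions with gains made in a few random blocks. Drucker (2013) and Qiao and Valiant (2019) show that an oblivious sequence is predictable at some time scale. Multiscale processes are used for lower bounds by Dekel et al. (2014) and Qiao and Valiant (2019), although our process is different.

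## 3 Methodology

This section states the problem, develops a framework common to both losses, and applies it to each. Proofs are in the appendix.

### 3.1 Problem Formulation

Let $\Delta$ be the set of distributions on the alphabet $\{0,\dots,K-1\}$, where $K\ge2$. A *model* is a map from a context set $\mathcal X$ to $\Delta$. The learner is given a class $\mathcal H$ of $N\ge2$ models, called experts.

The adversary knows the algorithm but not its random bits, and fixes $(x_1,y_1),\dots,(x_T,y_T)$ in advance. In round $t$, the learner picks any model $h_t$ based on the first $t-1$ examples. It then sees $(x_t,y_t)$ and pays $\ell(h_t(x_t),y_t)$. Put $s_1=0$ and $s_t=\mathbf 1\{h_t\ne h_{t-1}\}$ for $t\ge2$. The regret and the number of updates are
$$
\mathrm{Reg}=\sum_t\ell(h_t(x_t),y_t)-\min_{f\in\mathcal H}\sum_t\ell(f(x_t),y_t),\qquad U=\sum_ts_t .
$$
Let $R(T,N,S)$ be the best bound on $\mathbb E\,\mathrm{Reg}$ that can be guaranteed, for every class of $N$ experts, by a learner with $\mathbb E\,U\le S$ on every sequence. We consider two losses.

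**Squared loss.** Here $K=2$ and $\ell(p,y)=(p(1)-y)^2$. We write $R_{\rm sq}$.

**Logarithmic loss.** Here $\ell(p,y)=-\ln p(y)$. We write $R_{\log}$.

Throughout, $D=\ln N$, and $c,C$ are positive absolute constants that may change between occurrences. The theorems assume $T\ge2D$ and $0\le S\le T$.

### 3.2 Priced-Update Framework

Set $\gamma=1/500$ and $c_0=\gamma^2/300$, and let $J_0$ be a sufficiently large absolute integer. Fix an integer $J\ge J_0$ and a horizon $T\le D2^J$.

**Rounding.** Let $\varepsilon=1/(K8^J)$ and $L=\ln(1/\varepsilon)$. Let $\Delta_\varepsilon$ be the set of distributions whose entries are positive multiples of $\varepsilon$. For $q\in\Delta$, raise each number $(1-K\varepsilon)q(y)$ to the next larger multiple of $\varepsilon$, and give the remaining mass to symbol $1$. Call the result $[q]\in\Delta_\varepsilon$. Since $[q]\ge(1-8^{-J})q$, both losses satisfy
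$$
\ell([q],y)\le\ell(q,y)+2\cdot8^{-J}. \tag{1}
$$
On $\Delta_\varepsilon$ both losses lie in $[0,L]$.

In the *rounded game*, a context is an element of $\Delta_\varepsilon^N$ that lists the rounded forecasts of the experts, and a model maps contexts to $\Delta_\varepsilon$. This game is finite. By (1), a regret bound for it holds in the original game after adding $2\cdot 8^{-J}T\le D$.

**Best responses.** Fix a distribution $P$ over sequences of the rounded game, with natural filtration $(\mathcal F_t)$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For an adapted sequence $(V_t)$, we write $V_t\preceq\alpha$ if
$$
\mathbb E\Big[\sum_{\sigma<t\le\tau}V_t\,\Big|\,\mathcal F_\sigma\Big]\le\alpha
\quad\text{for all stopping times }\sigma\le\tau\le\min\{T,\sigma+2^J\}.
$$
Such relations can be added with nonnegative weights. They are preserved when $V_t$ is decreased or replaced by $\mathbb E_tV_t$.

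For $\lambda\ge4^{1-J}$, a *best response* is a deterministic strategy that minimizes the $P$-expectation of its total loss plus $\lambda U/4$. Fix a best response $(h_t)$ and an expert $f$, and put
$$
p_t=h_t(x_t),\qquad f_t=f(x_t),\qquad z_t=\ell(p_t,y_t)-\ell(f_t,y_t).
$$

**Lemma 1 (No profitable deviation).** *For every map $\Psi:\Delta_\varepsilon^2\to\Delta$,*
$$
\ell(p_t,y_t)-\ell(\Psi(p_t,f_t),y_t)\preceq\lambda. \tag{2}
$$
*Moreover,*
$$
z_t+\lambda s_t/4\preceq\lambda. \tag{3}
$$

The next lemma turns such bounds on conditional means into an exponential moment. The sequence $a_t$ plays the role of the expert's clock.

**Lemma 2 (Concentration).** *Let $m_t,n_t,a_t$ be $\mathcal F_{t-1}$-measurable, and let $\lambda,\Lambda>0$. Suppose that*
$$
|n_t|\le a_t,\qquad rm_t-r^2a_t\preceq\lambda\ \text{ for all }r\in\mathbb R,\qquad m_t+n_t+\gamma a_t\preceq\Lambda. \tag{4}
$$
*If $\eta>0$ and $\eta(\Lambda+\lambda J^2)\le c_0$, then*
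$$
\mathbb E\exp\Big(\eta\sum_{t\le T}(m_t+n_t)\Big)\le\exp(1+T2^{-J}).
$$

Let $\phi(z)=(e^{\eta z}-1)/\eta$. Call a pair of positive numbers $(\eta,\mu)$ *admissible* if there are $\lambda\ge4^{1-J}$ and $\Lambda>0$ with $\eta(\Lambda+\lambda J^2)\le c_0$ such that, for every $P$, every best response and every expert,
$$
\mathbb E_t\phi(z_t)+\mu s_t=m_t+n_t
$$
for some sequences $m_t,n_t,a_t$ as in Lemma 2.

**Lemma 3 (Priced updates).** *If $(\eta,\mu)$ is admissible, then some randomized learner $\mathcal A_{\eta,\mu}$ for the rounded game satisfies*
$$
\mathbb E\,\mathrm{Reg}+\mu\,\mathbb E\,U\le5D/\eta
$$
*on every sequence of length at most $T$.*

Lemma 3 does not bound $\mathbb E\,U$, because the regret can be negative. It does show that a learner that has updated often is ahead of all the experts. Algorithm 1 spends this lead on a restart with a smaller $\eta$.

> **Algorithm 1: Threshold-triggered restarts**
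>
> **Input:** admissible pairs $(\eta_k,\mu_k)$ with $\eta_k=2^{-k}\eta_0$.
>
> For phases $k=0,1,2,\dots$:
> 1. Start a fresh copy of $\mathcal A_{\eta_k,\mu_k}$ and play its models.
> 2. After each round, compute the expected number of updates that $\mathcal A_{\eta_k,\mu_k}$ makes on the examples of the current phase.
> 3. End the phase when this number is at least $10D/(\eta_k\mu_k)$.

**Lemma 4 (Restarts).** *If $\eta_0L\le J$, then in the original game Algorithm 1 satisfies*
$$
\mathbb E\,\mathrm{Reg}\le\frac{5D}{\eta_0}+D,\qquad
\mathbb E\,U\le\sum_{k=0}^{2J}\Big(\frac{10D}{\eta_k\mu_k}+2\Big).
$$

### 3.3 Learning with the Squared Loss

For the squared loss it suffices to apply (2) to shifts along the line through $p_t$ and $f_t$. The expert's clock advances with the squared distance between these two forecasts.

**Theorem 5 (Squared loss).**
$$
R_{\rm sq}(T,N,S)\le C\Big(D+T\,e^{-c(S/D)^{1/3}}\Big).
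$$

The cube root has two sources. Lemma 2 adds up fluctuations over $J$ time scales, which leads to $O(DJ^2)$ updates in a phase. Algorithm 1 then runs $O(J)$ phases.

### 3.4 Learning with the Logarithmic Loss

Now $z_t$ is a log-likelihood ratio and can be as large as $L$. Treating it simply as a bounded variable would require $\eta=O(1/L)$. The next lemma permits a larger $\eta$, at the cost of a factor $e^{\eta L}$ in the number of updates.

**Lemma 6 (Admissible pairs).** *For the logarithmic loss and every $0<\eta\le\gamma J/L$, there is an admissible pair $(\eta,\mu)$ with*
$$
\frac1{\eta\mu}\le C(1+\eta L)\big(J^2+e^{\eta L}\big).
$$

**Theorem 7 (Logarithmic loss).**
$$
R_{\log}(T,N,S)\le C\left(\frac{D\ln(KT/D)}{\ln(2+S/D)}+T\ln K\cdot e^{-c(S/D)^{1/3}}\right).
$$

The theorem extends to infinite classes by covering. Suppose a family has $d$ parameters in a ball of radius $\mathrm{poly}(T)$, its log-probabilities are $\mathrm{poly}(T)$-Lipschitz in the parameters, and $K\le\mathrm{poly}(T)$. Covering the log-probabilities to accuracy $1/T$ gives $D=O(d\ln T)$. Hence $O(d\ln^4T)$ updates give regret $O(d\ln^2T/\ln\ln T)$, without any convexity assumption.

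## 4 Lower Bounds

The first construction hides a small predictable drift at each of many time scales. The drifts add up for the best expert, while the learner gains only a bounded amount per update.

**Theorem 8 (Small budgets).** *For both losses,*
$$
R(T,N,S)\ge c\Big(D+T\,e^{-C(S/D)^{1/3}}\Big).
$$

The second construction forces the learner either to keep reserving probability for refuted experts or to risk a large surprise.

**Theorem 9 (Large budgets).** *If $S\le N/64$, then*
$$
R_{\log}(T,N,S)\ge c\,\frac{D\ln(T/D)}{\ln(2+S/D)}.
$$

Theorems 7–9 give the formula in the abstract. Together with Theorem 5, they give the following update requirements as $T/D\to\infty$. Here $A$ is a sufficiently large constant, and the last column assumes that $K$ is fixed and $N\ge64T$.

| Target regret | Squared loss | Logarithmic loss |
|---|---|---|
| $\sqrt{DT}$ | $\Theta(D\ln^3(T/D))$ | $\Theta(D\ln^3(T/D))$ |
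| $AD\ln(T/D)/\ln\ln(T/D)$ | $\Theta(D\ln^3(T/D))$ | $\Theta(D\ln^3(T/D))$ |
| $AD$ | $\Theta(D\ln^3(T/D))$ | $D\,(T/D)^{\Theta(1/A)}$ |

## 5 Conclusion

We have characterized the trade-off between regret and model updates for finite classes of forecasters. Under both losses the regret decays as a stretched exponential in the budget, until the budget reaches order $D\ln^3(T/D)$. At that point the squared loss attains its unconstrained rate, while the logarithmic loss improves only slowly with further updates.

For the logarithmic loss with $S>N/64$, our upper and lower bounds can still differ by a factor of order $\ln(T/D)/\ln(2+S/D)$. Efficient algorithms and high-probability guarantees are also left open.

## Appendix A. Notations and Technical Lemmas

A variable $X$ is *$b$-sub-Gaussian given $\mathcal G$* if $\mathbb E[e^{rX}\mid\mathcal G]\le e^{r^2b^2/2}$ for all real $r$. We use three standard facts:

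- If $|X|\le b$, then $X-\mathbb E[X\mid\mathcal G]$ is $b$-sub-Gaussian (Hoeffding's lemma).
- For an arbitrary sum, the parameters add (Hölder's inequality).
- For a sum of successive martingale differences, the squares of the conditional parameters add.

A *padding round* has outcome $1$ and a context on which all experts give this outcome the largest allowed probability. Appending such a round cannot decrease the regret or the number of updates.

**Lemma 10.** *For $z\in\mathbb R$, let $u(z)=\max\{-1,\min\{z,1\}\}$, $v(z)=e^{z/2}-1$ and $g(z)=u(z)^2+(z-1)_+$. Then:*

- *(a) $u^2\le7v^2$ and $|e^z-1-u|\le8v^2$.*
- *(b) $2(e^{\max\{z,-2\}/2}-1)\le e^z-1-v^2/4$.*
- *(c) $e^g-1\le13v^2$.*
- *(d) $e^z-1-z\le2v^2$ for $z\ge0$.*
- *(e) $u\ge z-z^2$ and $e^u-1\le z+z^2$.*

*Proof.* We use $e^z-1=v^2+2v$, and $0\le e^x-1-x\le\frac34x^2$ for $|x|\le1$.

(a) The first claim follows from $|v|\ge(1-e^{-1/2})|u|$. For the second, $|2v-u|\le u^2\le7v^2$ when $z\le1$, and $0\le2v-1\le v^2$ when $z>1$.

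(b) For $z\ge-2$, the left side equals $e^z-1-v^2$. For $z<-2$, it equals $2/e-2<-5/4$, while the right side is at least $-5/4$.

(c) For $z\le1$, we have $e^g-1\le(e-1)u^2\le13v^2$. For $z>1$, we have $g=z$ and $v>1/2$, so $e^g-1\le5v^2$.

(d) For $v\ge0$, we have $2v-z=2(v-\ln(1+v))\le v^2$.

(e) Use $|u-z|\le z^2/4$ and $u^2\le z^2$. ∎

**Lemma 11.** *For $T\ge T'\ge1$, we have $R(T,N,S)\le\lceil T/T'\rceil\,R(T',N,S)$.*

*Proof.* Let $b=\lceil T/T'\rceil$. Pad the sequence to length $bT'$ and cut it into $T'$ blocks of length $b$. Feed one independent, uniformly chosen example from each block to a learner for horizon $T'$. Use that learner's $i$th model throughout block $i$.

This model is independent of the choice made in block $i$. Hence the expected loss on the padded sequence is $b$ times the expected loss on the sample, both for the learner and for any fixed expert. Conditionally on the sample, the guarantees for horizon $T'$ apply. ∎

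## Appendix B. Proofs of Lemmas 1–4

*Proof of Lemma 1.* Fix stopping times $\sigma\le\tau\le\min\{T,\sigma+2^J\}$ and an event $E\in\mathcal F_\sigma$. Since $E\cap\{\sigma<t\le\tau\}\in\mathcal F_{t-1}$, changing $h_t$ on this event gives a valid strategy.

For (2), replace $h_t$ on that event by $x\mapsto[\Psi(h_t(x),f(x))]$. The new model is a fixed function of the old one, so new updates can occur only in rounds $\sigma+1$ and $\tau+1$. They cost at most $\lambda/2$. By (1), rounding costs at most $2^J\cdot2\cdot8^{-J}\le\lambda/2$. Optimality of $(h_t)$ gives
$$
\mathbb E\Big[\mathbf 1_E\sum_{\sigma<t\le\tau}\big(\ell(p_t,y_t)-\ell(\Psi(p_t,f_t),y_t)\big)\Big]\le\lambda P(E).
$$
Since $E$ is arbitrary, (2) follows.

For (3), replace $h_t$ by $f$ instead. This lowers the loss by $\sum_{\sigma<t\le\tau}z_t$ and lowers the number of updates by at least $\sum_{\sigma<t\le\tau}s_t-2$. Optimality again gives the claim. ∎

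*Proof of Lemma 2.*

**The clock.** Let $\omega=\gamma/(12\eta)$ and $A_t=\sum_{i\le t}(a_i+\omega2^{-J})$. Round $t$ occupies the interval $[A_{t-1},A_t]$. Define
$$
M(A_t)=\sum_{i\le t}m_i,\qquad W(A_t)=\sum_{i\le t}(m_i+n_i+\gamma a_i).
$$
Extend $M$ and $W$ linearly within each round, and keep them constant after $A_T$. Then $W-M$ is $2$-Lipschitz.

Since $A_{t+1}$ is $\mathcal F_t$-measurable, $\tau(\theta)=\max\{t\le T:A_t\le\theta\}$ is a stopping time. Both $M(\theta)$ and $W(\theta)$ are measurable with respect to $\mathcal G_\theta=\mathcal F_{\tau(\theta)}$. For an interval $I=[\theta,\theta']$, write $M_I$ and $W_I$ for the increments over $I$, and put $\mathbb E_I=\mathbb E[\,\cdot\mid\mathcal G_\theta]$.

**Conditional means.** We claim that for every deterministic interval $I$ with $|I|\le\omega$,
$$
|\mathbb E_IM_I|\le6\sqrt{\lambda|I|},\qquad \mathbb E_IW_I\le3\Lambda. \tag{5}
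$$
Applying (4) to a single round gives $m_t^2\le4\lambda a_t$ and $m_t+n_t+\gamma a_t\le\Lambda$. Suppose a fraction $\beta$ of round $t$ lies in $I$. This piece contributes at most $\Lambda$ to $W_I$. Its contribution to $M_I$ has absolute value at most $2\beta\sqrt{\lambda a_t}\le2\sqrt{\lambda|I|}$.

Put $\tau=\tau(\theta')$ and $\sigma=\min\{\tau(\theta)+1,\tau\}$. The set $I\cap[0,A_T]$ consists of the rounds in $(\sigma,\tau]$ and at most two further pieces. There are at most $2^J$ rounds in $(\sigma,\tau]$, and their $a_t$ sum to at most $|I|$.

By (4) with $r=\pm\sqrt{\lambda/|I|}$, these rounds contribute at most $2\sqrt{\lambda|I|}$ to $|\mathbb E_IM_I|$. They contribute at most $\Lambda$ to $\mathbb E_IW_I$. Adding the two pieces proves (5).

**Fluctuations.** We show by induction on $j=0,\dots,J$ that if $|I|=\omega2^{j-J}$, then $M_I-\mathbb E_IM_I$ is $5(j+1)\sqrt{\lambda|I|}$-sub-Gaussian given $\mathcal G_\theta$.

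For $j=0$, the interval overlaps at most two rounds. Thus $|M_I|\le4\sqrt{\lambda|I|}$, and Hoeffding's lemma applies.

For $j\ge1$, split $I$ into halves $I^-$ and $I^+$, and let $Y=\mathbb E_{I^+}M_{I^+}$. Then
$$
M_I-\mathbb E_IM_I=(M_{I^-}-\mathbb E_{I^-}M_{I^-})+(M_{I^+}-Y)+(Y-\mathbb E_IY).
$$
The first two terms are successive martingale differences. By induction, their sum is $5j\sqrt{\lambda|I|}$-sub-Gaussian. By (5), $|Y|\le6\sqrt{\lambda|I|/2}\le5\sqrt{\lambda|I|}$, so the last term is $5\sqrt{\lambda|I|}$-sub-Gaussian. This completes the induction.

**The supermartingale.** For $|I|=\omega$, it follows that $W_I-\mathbb E_IW_I$ is $(10J\sqrt{\lambda\omega}+2\omega)$-sub-Gaussian. Together with (5), this gives
$$
\ln\mathbb E_Ie^{\eta W_I}\le3\eta\Lambda+100\eta^2J^2\lambda\omega+4\eta^2\omega^2\le\eta\gamma\omega,
$$
because each of the three terms is at most $\eta\gamma\omega/3=\gamma^2/36$.

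Hence $\exp(\eta W(k\omega)-\eta\gamma k\omega)$, for $k=0,1,\dots$, is a nonnegative supermartingale. Stop it at $k^*=\lceil A_T/\omega\rceil$, which is a stopping time because $\{k^*\le k\}=\{\tau(k\omega)=T\}$. We have
$$
W(k^*\omega)=\sum_t(m_t+n_t+\gamma a_t),\qquad k^*\omega\le\sum_ta_t+\omega(1+T2^{-J}).
$$
The lemma follows, since $\eta\gamma\omega\le1$. ∎

*Proof of Lemma 3.* Fix $P$, a best response and an expert. Since $\mathbb E_te^{\eta z_t}=1+\eta\mathbb E_t\phi(z_t)\le e^{\eta\mathbb E_t\phi(z_t)}$, we have
$$
\mathbb E\exp\Big(\eta\sum_t\big(z_t-\mathbb E_t\phi(z_t)\big)\Big)\le1.
$$
Combine this with Lemma 2 by Cauchy–Schwarz. Using $T2^{-J}\le D$, we get
$$
\mathbb E\exp\Big(\frac\eta2\Big(\sum_tz_t+\mu U\Big)\Big)\le e^{(1+D)/2}.
$$
The best response does not depend on the expert. Summing over the $N$ experts and applying Jensen's inequality therefore gives
$$
\mathbb E[\mathrm{Reg}+\mu U]\le(3D+1)/\eta\le5D/\eta.
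$$
So in the finite zero-sum game with payoff $\mathrm{Reg}+\mu U$, every mixed strategy of the adversary has a reply with payoff at most $5D/\eta$. By von Neumann's minimax theorem, one mixed strategy of the learner achieves this bound on every sequence of length $T$. Padding extends the bound to shorter sequences. ∎

*Proof of Lemma 4.* The phase boundaries depend only on the sequence, so Lemma 3 applies to each phase. Put $B_k=5D/\eta_k=2^kB_0$.

In the rounded game, phase $k$ has expected regret at most $B_k$. If it reaches its threshold, its expected regret is at most $B_k-2B_k=-B_k$. The total regret is at most the sum of the regrets of the phases. So if $k$ is the last phase, the expected total is at most
$$
B_k-\sum_{i<k}B_i=B_0.
$$
Rounding adds at most $D$.

The regret of a phase is at least $-TL$. Phase $k$ can therefore reach its threshold only if $B_k\le TL$, which implies $2^k\le2^J\eta_0L/5<4^J$. Hence only the phases $0,\dots,2J$ occur. In each phase, the expected number of updates overshoots the threshold by at most one, and the restart adds at most one more. ∎

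## Appendix C. Proof of Theorem 5

Identify a forecast with the probability it gives to outcome $1$. Let $\delta_t=f_t-p_t$ and $\xi_t=2(y_t-p_t)\delta_t$. Then $z_t=\xi_t-\delta_t^2$ and $|z_t|\le2|\delta_t|$. For $0<\eta\le\gamma$, put
$$
\lambda=\frac{c_0}{\eta(J^2+2)},\qquad\Lambda=2\lambda,\qquad\mu=\lambda/16.
$$
We have $\lambda\ge4^{1-J}$ because $J\ge J_0$.

Apply (2) with $\Psi(p,f)$ equal to $p+r(f-p)$ clipped to $[0,1]$. Clipping does not increase the loss, so
$$
r\xi_t-r^2\delta_t^2\preceq\lambda\qquad\text{for all }r\in\mathbb R.
$$
The case $r=1/2$ gives $z_t+\delta_t^2/2\preceq2\lambda$. Averaging this with (3) gives $z_t+\delta_t^2/4+2\mu s_t\preceq\Lambda$. Also, $0\le\phi(z_t)-z_t\le\eta z_t^2\le4\gamma\delta_t^2$. It follows that (4) holds for
$$
m_t=\mathbb E_t\xi_t,\qquad
n_t=\mathbb E_t[\phi(z_t)-z_t-\delta_t^2]+\mu s_t,\qquad
a_t=\mathbb E_t\delta_t^2+\mu s_t.
$$
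Thus $(\eta,\mu)$ is admissible, and $1/(\eta\mu)\le CJ^2$.

Use Lemma 4 with $\eta_0=\gamma$, which is allowed because $L\le3J$. For every $J\ge J_0$ and every horizon at most $D2^J$, it gives regret at most $CD$ with at most $C_1DJ^3$ expected updates, where $C_1$ is an absolute constant.

Now take $J=\lfloor(S/(C_1D))^{1/3}\rfloor$. If $J<J_0$, the trivial bound $T$ suffices. If $J\ge J_0$ and $T\le D2^J$, the regret is at most $CD$. Otherwise, Lemma 11 with $T'=\lfloor D2^J\rfloor$ bounds it by $CT2^{-J}$. ∎

## Appendix D. Proofs of Lemma 6 and Theorem 7

*Proof of Lemma 6.* Note that $L\ge2J\ge4$, $\eta\le\gamma$ and $|z_t|\le L$. Put
$$
\lambda=\frac{c_0}{\eta(J^2+3e^{\eta L})},\qquad
\Lambda=3\lambda e^{\eta L},\qquad
\nu=\frac{|\phi(-L)|}{4L},\qquad
\mu=\frac{\nu\lambda}8.
$$
Since $\eta L\le\gamma J$ and $J\ge J_0$, we have $\lambda\ge4^{1-J}$. From $L/(1+\eta L)\le|\phi(-L)|\le L$ we get
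$$
\frac1{4(1+\eta L)}\le\nu\le\frac14,\qquad|\phi(-L)|\ge3.
$$
This gives the stated bound on $1/(\eta\mu)$. It remains to verify (4).

**Tilts.** For a function $w:\mathbb R\to\mathbb R$, write
$$
\langle w\rangle_t=\sum_yp_t(y)\,w\Big(\ln\frac{f_t(y)}{p_t(y)}\Big).
$$
Then $\langle e^z-1\rangle_t=0$. Take $u,v,g$ from Lemma 10, and let $H_t=\langle v^2\rangle_t$. This is the squared Hellinger distance between $p_t$ and $f_t$.

Apply (2) with $\Psi(p,f)(y)$ proportional to $p(y)\exp\big(w(\ln\frac{f(y)}{p(y)})\big)$. Since $\ln x\le x-1$, we obtain
$$
w(z_t)-\langle e^w-1\rangle_t\preceq\lambda\qquad\text{for every }w. \tag{6}
$$

**The decomposition.** Let $b(z)=|\phi(z)-u(z)|+u(z)^2$, and define
$$
\begin{aligned}
m_t&=\mathbb E_t\big[u(z_t)-\langle u\rangle_t\big],\\
n_t&=\mathbb E_t\big[\phi(z_t)-u(z_t)+\langle u\rangle_t\big]+\mu s_t,\\
a_t&=\mathbb E_t\big[b(z_t)+8H_t\big]+\mu s_t.
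\end{aligned}
$$
Then $m_t+n_t=\mathbb E_t\phi(z_t)+\mu s_t$. Lemma 10(a) gives $|\langle u\rangle_t|\le8H_t$, so $|n_t|\le a_t$.

Next use (6) with $w(z)=u(ru(z))$. Applying Lemma 10(e) at the point $ru(z)$ gives
$$
r\big(u(z_t)-\langle u\rangle_t\big)-r^2\big(u(z_t)^2+\langle u^2\rangle_t\big)\preceq\lambda.
$$
Since $u^2\le b$ and $\langle u^2\rangle_t\le7H_t$, this proves $rm_t-r^2a_t\preceq\lambda$.

**The drift.** Use (6) with $w=\max\{z,-2\}/2$ and with $w=g$. By Lemma 10(b) and (c),
$$
\max\{z_t,-2\}+H_t/4\preceq2\lambda, \tag{7}
$$
$$
g(z_t)-13H_t\preceq\lambda. \tag{8}
$$
To control large surprises, let $\psi(z)=(\phi(z)-z)\mathbf 1\{z>0\}$. For $z\le L$, Taylor's formula gives
$$
\psi(z)=\int_0^L\eta e^{\eta\theta}(z-\theta)_+\,d\theta.
$$
For $0\le z\le L$, direct integration, the inequality $\phi(z)\ge z$ and Lemma 10(d) give
$$
\int_0^L\eta e^{\eta\theta}\big(e^{(z-\theta)_+}-1\big)\,d\theta
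=\frac{\eta}{1-\eta}\big(e^z-1-\phi(z)\big)\le4\eta v(z)^2.
$$
For $z<0$ this integral is zero. Integrating (6) for $w=(z-\theta)_+$ against $\eta e^{\eta\theta}d\theta$ therefore yields
$$
\psi(z_t)-4\eta H_t\preceq(e^{\eta L}-1)\lambda. \tag{9}
$$

We now claim that for $|z|\le L$,
$$
\phi(z)+\gamma b(z)\le\nu z+(1-\nu)\max\{z,-2\}+5\gamma g(z)+2\psi(z). \tag{10}
$$

- For $z>0$, we have $\phi=z+\psi$ and $b=\psi+g$, which gives (10).
- For $-2\le z\le0$, we have $0\le\phi-z\le\eta z^2/2\le2\gamma u^2$ and $|z-u|\le u^2$. Thus $b\le3u^2$, and the left side is at most $z+5\gamma g$.
- For $-L\le z\le-2$, we have $\phi\le-1$, so $b=-\phi$. The claim becomes $(1-\gamma)\phi(z)-\nu z\le-2(1-\nu)+5\gamma$. Its left side is convex, so it suffices to check the endpoints. The point $z=-2$ was covered above. At $z=-L$, the left side equals $-(\frac34-\gamma)|\phi(-L)|\le-2$.

Add (3), (7), (8) and (9) with weights $\nu$, $1-\nu$, $5\gamma$ and $2$. The resulting right side is at most $(2e^{\eta L}+5\gamma)\lambda\le\Lambda$. On the left, the coefficient of $s_t$ is $2\mu$, and the coefficient of $H_t$ is at least $\frac3{16}-73\gamma\ge8\gamma$. By (10),
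$$
\phi(z_t)+\mu s_t+\gamma\big(b(z_t)+8H_t+\mu s_t\big)\preceq\Lambda.
$$
Taking $\mathbb E_t$ gives the last condition in (4). ∎

*Proof of Theorem 7.* Let $J\ge J_0$ and $1\le\kappa\le J$. Apply Lemmas 4 and 6 with $\eta_0=\gamma\kappa/L$, noting that $\sum_{k\le2J}(1+\eta_kL)\le4J$. For every horizon at most $D2^J$, we obtain
$$
\mathbb E\,\mathrm{Reg}\le\frac{CD(J+\ln K)}{\kappa},\qquad
\mathbb E\,U\le CDJ(J^2+e^\kappa). \tag{11}
$$
Let $s=S/D$ and $J_T=\max\{J_0,\lceil\log_2(T/D)\rceil\}$. Let $C_2$ be a sufficiently large absolute constant.

Suppose first that $s\ge C_2J_T^3$. Use (11) with $J=J_T$ and $\kappa=\frac12\ln s$, which is at most $J_T$ because $S\le T$. The expected number of updates is at most
$$
CD\big(s/C_2+s^{5/6}/C_2^{1/3}\big)\le S.
$$
The regret is at most $CD\ln(KT/D)/\ln(2+s)$.

Otherwise, let $J=\lfloor(s/C_2)^{1/3}\rfloor<J_T$. If $J<J_0$, the uniform forecast has regret at most $T\ln K$, which suffices. If $J\ge J_0$, then $D2^J<T$. In that case use (11) with $\kappa=1$ and horizon $T'=\lfloor D2^J\rfloor$, which needs at most $S$ expected updates. Lemma 11 gives regret at most
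$$
CT(J+\ln K)2^{-J}\le CT\ln K\cdot e^{-cs^{1/3}}.\qquad∎
$$

## Appendix E. Proof of Theorem 8

In both lower bounds we use only two symbols. Moving the learner's mass from the other symbols onto these two increases neither its loss nor its number of updates. Every class includes a padding context, and experts are duplicated if necessary to reach size $N$.

Let $d=\lfloor\log_2N\rfloor$, so that $D/2\le d\le2D\le T$. Present $d$ distinct contexts with independent uniform outcomes, and take all $2^d$ deterministic experts. The expected regret is at least $d/4$ for either loss. This proves $R\ge cD$.

**A multiscale process.** Fix $J\ge300$ and $n=4^J$. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. For $j=1,\dots,J$, set $X^j_0=0$ and
$$
\chi^j_i=\mathbf 1\{|X^j_{i-1}|\le2^{j+1}\},\qquad
X^j_i=(1-4^{-j})X^j_{i-1}+\chi^j_i\zeta_i.
$$
By induction, $|X^j_i|\le3\cdot2^j$ and $\mathbb E(X^j_i)^2\le4^j$. Chebyshev's inequality then gives $\mathbb E\chi^j_i\ge3/4$. Define
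$$
\bar y_i=\frac16\sum_{j=1}^J4^{-j}X^j_{i-1}
=\frac16\sum_{j=1}^J\big(\chi^j_i\zeta_i-X^j_i+X^j_{i-1}\big). \tag{12}
$$
Then $|\bar y_i|\le1/2$, and $\bar y_i$ depends only on $\zeta_1,\dots,\zeta_{i-1}$. The process has two properties.

*Property 1. The sum $Y=\sum_i\bar y_i$ is symmetric, and $\mathbb E|Y|\ge J\sqrt n/30$.*

Symmetry follows by flipping all the signs. Let $Q=\sum_i\zeta_i\sum_j\chi^j_i$. This is a martingale sum with conditionally symmetric increments of size at most $J$. We have $\mathbb EQ^2\ge(3J/4)^2n$. Expanding the fourth power one step at a time gives $\mathbb EQ^4\le\sum_i(6(i-1)+1)J^4\le3J^4n^2$. By Hölder's inequality,
$$
\mathbb E|Q|\ge\frac{(\mathbb EQ^2)^{3/2}}{(\mathbb EQ^4)^{1/2}}\ge0.24J\sqrt n.
$$
By (12), $|6Y-Q|\le\sum_j|X_n^j|\le6\sqrt n$. The claim follows because $J\ge300$.

*Property 2. Let each $\theta_i\in[-1,1]$ depend on $\zeta_1,\dots,\zeta_{i-1}$ and on randomness independent of the signs. If $V$ is the number of maximal constant runs of $(\theta_i)$, then*
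$$
\mathbb E\sum_i\big(\theta_i\bar y_i-\theta_i^2/3\big)\le6\,\mathbb EV.
$$

Split $\theta_i\bar y_i$ according to the levels $j$ in (12). By the first expression in (12), the levels with $2^j|\theta_i|>3$ contribute at most
$$
\frac{|\theta_i|}2\sum_{j:\,2^{-j}<|\theta_i|/3}2^{-j}\le\theta_i^2/3.
$$
For the other levels, use the second expression. The terms containing $\chi^j_i\zeta_i$ have mean zero. On a run with value $\theta$, the remaining terms telescope, and their total is at most $\sum_{j:\,2^j|\theta|\le3}2^j|\theta|\le6$.

**Gains.** Code the outcomes as $y=\pm1$. Define the *gain* of a forecast as the loss of the uniform forecast minus its own loss, doubled in the case of the squared loss.

For the squared loss, the forecast $p(y)=(1+\theta y)/2$ has gain $\theta y-\theta^2/2$. For the logarithmic loss, the forecast $p(y)\propto e^{\theta y}$ has gain $\theta y-\ln\cosh\theta$. In the latter case, if $y$ has mean $\bar y\in[-\frac12,\frac12]$, then clipping $\theta$ to $[-1,1]$ does not decrease the expected gain. For $|\theta|\le1$, the expected gain under either loss lies between $\theta\bar y-\theta^2/2$ and $\theta\bar y-\theta^2/3$.

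**The instance.** Suppose $B=\lfloor T/(d8^J)\rfloor\ge1$. The contexts are $1,\dots,d$. The experts are the $2^d$ assignments of $\theta=\pm\delta$ to the contexts, where $\delta=J/(60\sqrt n)$.

There are $J$ epochs. Epoch $k$ has one segment for each context, and each segment uses an independent copy of the process. Step $i$ of the process lasts $B_k=2^{k-1}B$ rounds, whose outcomes are drawn independently with mean $\bar y_i$. The total length is at most $d8^JB\le T$, and the remaining rounds are padding.

Let $S_k$ be the learner's expected number of updates in epoch $k$, so that $\sum_kS_k\le S$. Within a segment, let $\theta_i$ maximize $\theta\bar y_i-\theta^2/3$ among the clipped values played in step $i$. If we generate the outcomes from independent uniform variables, then $(\theta_i)$ satisfies the assumption of Property 2. Its number of runs is at most one plus the number of updates in the segment. The learner's expected gain in epoch $k$ is therefore at most $6B_k(d+S_k)$.

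For the first $k$ epochs, consider the expert whose sign at each context matches the sum of the outcome means at that context. The earlier epochs add an independent mean-zero term to this sum, which cannot decrease its expected absolute value. By Property 1, this expert's expected gain is at least
$$
dB_k\big(\delta J\sqrt n/30-\delta^2n\big)=dB_kJ^2/3600.
$$

**Counting updates.** Suppose the learner guarantees regret at most $dB$. The adversary may start padding after any epoch, so for every $k\le J$,
$$
2dB\ge\frac{dB_kJ^2}{3600}-6\sum_{i\le k}B_i(d+S_i).
$$
Divide by $B_k$ and sum over $k$. This gives
$$
4d\ge dJ^3/3600-12(dJ+S),
$$
and hence $S\ge dJ^3/10^5$, since $J\ge300$.

Finally, choose $J=\max\{300,\lfloor(10^5S/d)^{1/3}\rfloor+1\}$, so that $S<dJ^3/10^5$. If $d8^J\le T$, the argument above shows that $R\ge dB\ge T8^{-J}/2$. Otherwise, $R\ge d/4\ge T8^{-J}/4$. In both cases, $R\ge cTe^{-C(S/D)^{1/3}}$. ∎

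## Appendix F. Proof of Theorem 9

If $N\le3$, then $S<1$, and Theorem 8 gives $R_{\log}\ge cT$, which suffices. So assume $N\ge4$.

Let $n\ge4$ be the smallest integer with $n/\ln n\ge64S/D$. Since $S\le N/64$, we have $n\le N$. Also, $\ln n\le C\ln(2+S/D)$. If $n>\sqrt{T/D}$, the claim follows from $R_{\log}\ge cD$. Otherwise, put
$$
k=\lfloor D/\ln n\rfloor,\qquad m=\lfloor T/(kn)\rfloor.
$$
Then $n^k\le N$, $k\ge D/(2\ln n)$ and $S\le kn/32$. Moreover, $m\ge\lfloor\sqrt{T/D}\rfloor$, so $\ln m\ge\frac14\ln(T/D)$.

**The instance.** The contexts are the pairs $(r,i)\in[k]\times[n]$. For each $(i_1,\dots,i_k)\in[n]^k$ there is an expert that predicts $1$ with certainty at the pairs $(r,i_r)$, and $0$ with certainty at all other pairs.

Draw $(i_1,\dots,i_k)$ uniformly. In stage $r=1,\dots,k$, present each of $(r,1),\dots,(r,i_r-1)$ for $m$ consecutive rounds with outcome $0$. Then present $(r,i_r)$ once, with outcome $1$. Pad the sequence to length $T$. One expert has zero loss, so the regret equals the learner's loss.

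**The cost of a stage.** Charge the learner its loss plus $(\ln m)/n$ per update. Condition on its random bits and on the earlier stages. Let $q_i$ be the probability it gives to outcome $1$ at the first appearance of $(r,i)$. This number is the same for every value $i_r\ge i$. Call the index $i$ *cautious* if $q_i\ge m^{-1/2}$.

Suppose at most $n/2$ indices are cautious. Then with probability at least $1/2$, the last round of the stage costs at least $\frac12\ln m$.

Suppose instead that more than $n/2$ indices are cautious. Each cautious $i<i_r$ causes either an update within its block or a loss of at least $mq_i\ge\sqrt m$. Either way, it costs at least $(\ln m)/n$. The expected number of cautious indices below $i_r$ is at least
$$
\frac1n\cdot\frac{(n/2)(n/2-1)}2\ge\frac n{16}.
$$

In both cases the stage costs at least $(\ln m)/16$ in expectation. Summing over the stages and subtracting the charge for updates gives
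$$
\mathbb E\,\mathrm{Reg}\ge\frac{k\ln m}{16}-\frac{S\ln m}{n}\ge\frac{k\ln m}{32}\ge\frac{D\ln(T/D)}{256\ln n}.
$$
The theorem follows from $\ln n\le C\ln(2+S/D)$. ∎
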